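# When Does Multi-Task Bargaining Ignore a Task?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash-MTL gives each of $K$ tasks a positive weight at every step. These weights can tend to zero, and training then ends at a model that is optimal for a subset of the tasks alone. We determine when this happens. From almost every initialization, a nondegenerate limit that keeps only $k<K$ tasks satisfies $\lambda_2/\lambda_1\ge K/k$, where $\lambda_1\le\lambda_2$ are the two smallest eigenvalues of its reduced Hessian. The threshold is sharp for all $K$ and $k$. In particular, nondegenerate strongly convex problems with condition number $\kappa$ almost surely keep at least $K/\kappa$ tasks. Nash bargaining is the critical member of the $\alpha$-fair family: less egalitarian rules keep every task on these problems, while more egalitarian rules can keep just one. Finally, for overparameterized convex models with weight decay, we bound the limiting weights explicitly.

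## 1. Introduction

A model shared by several tasks has to compromise between their losses. Many optimizers make this compromise one step at a time, by combining the task gradients into a direction that helps every task. Navon et al. (2022) proposed Nash-MTL, which uses the Nash bargaining solution and so makes each step proportionally fair.

Fair steps, however, need not produce a fair model. With strongly convex losses, training ends at the minimizer of a weighted sum of the losses, and some weights may be zero. A task with zero weight is *ignored*: it could still gain order $\epsilon$ at a cost of order $\epsilon^2$ to the others. This is a typical outcome for the multiple-gradient descent algorithm (MGDA), even on isotropic quadratics. Nash-MTL looks better balanced in the two-task illustration of Navon et al., but existing convergence guarantees do not distinguish these outcomes.

Here we ask how many tasks survive in the limit. Near a point that ignores some tasks, the other $k$ tasks act as one player with bargaining power $k/K$. This coalition reaches its own optimum only if it corrects sideways errors faster than it moves forward. That requires a gap of $K/k$ at the bottom of its Hessian spectrum.

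We prove both sides of this threshold for the discrete algorithm and step size analyzed by Navon et al., without assuming convexity. We then treat the other $\alpha$-fair directions and give a quantitative bound under weight decay.

## 2. Background

### 2.1 Pareto Optimality

Let $\ell_1,\dots,\ell_K:\mathbb R^d\to\mathbb R$ have gradients $g_i$, and write $|\cdot|$ for the Euclidean norm. A point $\theta^*$ is *Pareto stationary* if $\sum_i w_i^*g_i(\theta^*)=0$ for a probability vector $w^*$. Let $\Omega$ be the open set of all other points.

The tasks in $S=\{i:w_i^*>0\}$ are *active*, the others are *ignored*, and $k=|S|$. For convex losses, the existence of a strictly positive $w^*$ is equivalent to *proper* Pareto optimality, meaning that trade-offs between tasks are bounded (Geoffrion, 1968).

Set $H=\sum_iw_i^*\nabla^2\ell_i(\theta^*)$ and $N=\{g_i(\theta^*):i\in S\}^\perp$. The *reduced Hessian* $A$ is the restriction of the quadratic form $H$ to $N$. We call $\theta^*$ **regular** if $w^*$ is unique and $A$ is positive definite. We denote the two smallest eigenvalues of $A$ by $\lambda_1\le\lambda_2$, with $\lambda_2=\infty$ if $\dim N=1$.

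### 2.2 Bargaining Updates

Fix a fairness exponent $p>0$ and let $U_p'(s)=s^{-p}$. For $\theta\in\Omega$ and $c>0$, the function $c\sum_iU_p(g_i^\top\Delta)-\frac12|\Delta|^2$ has a unique maximizer with all $g_i^\top\Delta>0$. It is characterized by
$$\Delta=c\sum_i(g_i^\top\Delta)^{-p}g_i.\tag{1}$$
Its direction $v=\Delta/|\Delta|$ does not depend on $c$. Define
$$s_i=g_i^\top v,\qquad s=\min_is_i,\qquad w_i=\frac{s_i^{-p}}{\sum_js_j^{-p}},\qquad\sigma=\sum_iw_is_i.$$
Then
$$\sum_iw_ig_i=\sigma v,\qquad \sigma\le s^p\sum_is_i^{1-p}.\tag{2}$$
We study the iteration $\theta_{t+1}=T(\theta_t)$, where
$$T(\theta)=\theta-\eta v,\qquad\eta=s/L.\tag{3}$$

For $p=1$ we have $v=\frac1K\sum_ig_i/s_i$. If $G$ has columns $g_i$, the weights $\alpha_i=1/(\sqrt Ks_i)$ solve $G^\top G\alpha=1/\alpha$. Thus (3) is exactly Nash-MTL with the step size $\min_i1/(LK\alpha_i)$ from Theorems 5.4 and 5.5 of Navon et al. For $p\ne1$, it pairs the $\alpha$-fair direction of FairGrad (Ban and Ji, 2024) with the same rule for the step length.

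## 3. Method

We first analyze a scale-free game between a coalition and the tasks it may exclude. Appendix A shows that this game governs Nash-MTL near any regular point with $k<K$.

### 3.1 The Coalition Game

Fix $\gamma=k/K<1$, vectors $h_j\in\mathbb R^n$ for the $K-k$ ignored tasks, and a symmetric matrix $0\prec B\prec I$. Later $B$ will be a multiple of $A$. Write $\langle u,u'\rangle=u^\top B^{-1}u'$, with norm $\|\cdot\|\ge|\cdot|$ and unit sphere $\mathbb S$.

The coalition's gradient $u$ ranges over the open cone $\mathcal C$ on which some $\nu$ satisfies $u^\top\nu>0$ and $h_j^\top\nu>0$ for all $j$. Among these $\nu$, let $\nu(u)$ maximize
$$\gamma\log u^\top\nu+\frac1K\sum_j\log h_j^\top\nu-\frac12|\nu|^2.$$
With $\nu=\nu(u)$ and $a=u^\top\nu$,
$$\nu=\frac{\gamma u}{a}+\frac1K\sum_j\frac{h_j}{h_j^\top\nu},\qquad|\nu|=1.\tag{4}$$
The implicit function theorem makes $\nu(u)$ real analytic. One round of the game is
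$$\Psi(u)=u-aB\nu,\qquad u^+=\Psi(u)/\|\Psi(u)\|.\tag{5}$$
Put $\rho=\nu^\top B\nu\in(0,1)$. Since $\Psi(u)^\top\nu=a(1-\rho)>0$, we have $u^+\in\mathcal C$.

The game has a Lyapunov function, the logarithm of a normalized Nash product:
$$\Lambda(u)=\gamma\log\frac{u^\top\nu(u)}{\|u\|}+\frac1K\sum_j\log h_j^\top\nu(u).$$

**Claim 3.1.** *For $u\in\mathcal C\cap\mathbb S$, with the gradient taken in $\langle\cdot,\cdot\rangle$,*
$$\Lambda(u^+)\le\Lambda(u)-\tfrac{\gamma(1-\gamma)}2\|u^+-u\|^2,\qquad\|\nabla\Lambda(u)\|\le a^{-2}\|u^+-u\|.$$

*Proof.* Let $\zeta=u^+-u$ and $m=\|\Psi(u)\|$. We have $a\le1$ and $m^2=1-a^2(2-\rho)\le1$. Since $aB\nu=u-mu^+$ and $u,u^+\in\mathbb S$,
$$a\,\nu^\top\zeta=\langle u-mu^+,\zeta\rangle=-\tfrac{1+m}2\|\zeta\|^2.$$
Jensen's inequality and (4) give
$$\begin{aligned}\Lambda(u^+)-\Lambda(u)&\le\log\big[(\nu+\gamma\zeta/a)^\top\nu(u^+)\big]\le\log|\nu+\gamma\zeta/a|\\&\le\frac\gamma a\nu^\top\zeta+\frac{\gamma^2}{2a^2}|\zeta|^2\le-\frac{\gamma(1+m-\gamma)}{2a^2}\|\zeta\|^2.\end{aligned}$$
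By the envelope theorem, $\nabla\Lambda(u)=\gamma(B\nu/a-u)$. This vector is orthogonal to $u$ in $\langle\cdot,\cdot\rangle$, so it equals $-\gamma m/a^2$ times the component of $\zeta$ orthogonal to $u$. ∎

### 3.2 Stability of a Fixed Direction

At a fixed direction $u^+=u$, let $J$ be the derivative of $u\mapsto u^+$ on $\mathbb S$.

**Claim 3.2.** *(a) If $\gamma\lambda_2(B)<\lambda_1(B)$, then $J$ has an eigenvalue above $1$ at every fixed direction.*

*(b) If $\gamma\lambda_2(B)>\lambda_1(B)$ and all $h_j$ make a sufficiently small angle with one bottom eigenvector $e$ of $B$, then $J$ has spectral radius below $1$ at some fixed direction.*

*Proof.* At a fixed direction, $B\nu$ is parallel to $u$ and $\Psi(u)=(1-\rho)u$. Identify the tangent space with $\mathbb R^n/\mathbb Ru$, and hence with the Euclidean complement $\nu^\perp$. Let
$$Q=\frac{\gamma uu^\top}{a^2}+\frac1K\sum_j\frac{h_jh_j^\top}{(h_j^\top\nu)^2},\qquad\Sigma=B-\frac{B\nu\nu^\top B}{\rho}.$$
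Both preserve $\nu^\perp$, since $Q\nu=\nu$ and $\Sigma\nu=0$. Differentiating (4) in a direction $\zeta\perp\nu$ gives $\dot\nu=\frac\gamma a(I+Q)^{-1}\zeta$. Differentiating (5) modulo $\mathbb Ru$ then gives
$$J=\frac{I-\gamma\Sigma(I+Q)^{-1}}{1-\rho}\quad\text{on }\nu^\perp.$$

(a) On $\nu^\perp$, the matrix $\Sigma$ is positive definite, and $\Sigma(I+Q)^{-1}$ is similar to $\Sigma^{1/2}(I+Q)^{-1}\Sigma^{1/2}\preceq\Sigma$. Since $\Sigma\preceq B$, its smallest eigenvalue is at most $\lambda_2(B)$ by Courant–Fischer. Also $\rho\ge\lambda_1(B)$. So $J$ has an eigenvalue at least $(1-\gamma\lambda_2(B))/(1-\lambda_1(B))>1$.

(b) Take $|e|=1$. If all $h_j$ are positive multiples of $e$, then $e/\|e\|$ is fixed, with $\nu=e$ and $Q=ee^\top$. The eigenvalues of $J$ are $(1-\gamma\lambda_i(B))/(1-\lambda_1(B))\in(0,1)$ for $i\ge2$. The map depends smoothly on the directions of the $h_j$, so this attracting fixed point persists under small perturbations. ∎

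For intuition, let the coalition have gradient $(x_1,\kappa x_2)$ at a point $(x_1,x_2)$, and let the other tasks have gradient $(1,0)$. Bargaining averages nearly parallel directions, so $dx_2/dx_1\approx\gamma\kappa\,x_2/x_1$ and $x_2\propto x_1^{\gamma\kappa}$. If $\gamma\kappa>1$, the path is drawn into the coalition's optimum along the axis. If $\gamma\kappa<1$, its angle to the axis grows.

## 4. Related Work

MGDA (Désidéri, 2012), Nash-MTL and FairGrad all come with guarantees of approaching Pareto stationarity. The closest results to ours are those of Hu, Ho and Yu (2026). They remove the linear independence assumption of Navon et al. and obtain rates for a broad class of aggregators. In the convex case they prove an $O(1/t)$ gap for *some* weighted sum, whose weights may vanish. Zhao (2026) obtains stationarity rates with inexact Nash weights. Hamada et al. (2020) show that, under a rank condition, the Pareto set of a strongly convex problem is a curved simplex whose faces correspond to subsets of tasks. To our knowledge, no earlier result says which of these faces attract Nash-MTL.

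Several of our tools are established. Kalai (1977) showed that replicating a player produces asymmetric bargaining power. Our coalition behaves similarly, although its members' gradients conflict. The passage from local instability to almost sure avoidance follows Lee et al. (2019), and the use of generic step sizes follows Muşat and Boumal (2025). We prove convergence of directions with the descent argument of Absil et al. (2005). Applying it to a normalized objective is in the spirit of Kurdyka et al. (2000). The points avoided here are true local Pareto optima, and their instability appears only in the direction of approach.

## 5. Analysis

We make one standing assumption.

**Assumption 5.1.** The losses are $C^3$, their Hessians have eigenvalues in $[-L_0,L_0]$, and $L>L_0$.

Call $L$ *admissible* if preimages of Lebesgue-null sets under $T$ are null. By Lemma A.1, all but countably many $L>L_0$ are admissible. For $p=1$, so is every $L>\sqrt KL_0$.

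**Theorem 5.2.** *Let $p=1$ and let $L$ be admissible. For almost every $\theta_0\in\Omega$, if the iterates converge to a regular point with $k<K$ active tasks, then at that point*
$$\lambda_2/\lambda_1\ge K/k.$$

*Proof sketch.* We use polar coordinates around the Pareto stationary set of the active tasks. The angular coordinate follows (5) up to geometrically decaying errors, so it converges by Claim 3.1. Below the threshold, its limit is unstable by Claim 3.2.

The converse holds for every coalition above the threshold.

**Theorem 5.3.** *Let $p=1$, and let $\theta^*$ be regular with $k<K$ and $\lambda_2/\lambda_1>K/k$. Let $e\in N$ be a bottom eigenvector of $A$. There is $\epsilon>0$, depending only on $K,L,w^*$ and $A$, with the following property. If the projections of the ignored gradients onto $N$ are within angle $\epsilon$ of $e$, then a nonempty open set of initializations converges to regular points with active set $S$.*

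Under strong convexity we obtain a global guarantee.

**Corollary 5.4.** *Suppose the losses are strongly convex, $d\ge K$, and the $K$ gradients are affinely independent at each Pareto stationary point. Suppose $\lambda_K(H)\le\kappa\lambda_1(H)$ at all such points, with eigenvalues in increasing order. For $p=1$, admissible $L$ and almost every $\theta_0\in\Omega$, the iterates converge to a point with at least $K/\kappa$ active tasks. If $\kappa<K/(K-1)$, this point is properly Pareto optimal.*

The spectral hypothesis holds if each task's Hessian has condition number at most $\kappa$. It is much weaker than that, since it involves only the $K$ smallest eigenvalues.

A nontrivial threshold is special to $p=1$. In effect, the coalition has bargaining power $0$ when $p<1$ and power $1$ when $p>1$.

**Theorem 5.5.** *(a) Let $p<1$ and let $L$ be admissible. For almost every $\theta_0\in\Omega$, a regular limit has at least $\min(K,d)$ active tasks. On the problems of Corollary 5.4, the limit is therefore almost surely properly Pareto optimal, for every $\kappa$.*

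*(b) Let $p>1$, and let $\theta^*$ be regular with $k<K$ and $\lambda_2>\lambda_1$. Suppose a bottom eigenvector $e$ satisfies $g_j(\theta^*)^\top e>0$ for all $j\notin S$. Then a nonempty open set of initializations converges to regular points with active set $S$.*

Our last result needs no regularity and bounds the size of the weights.

**Theorem 5.6.** *Let $p=1$ and $\ell_i(\theta)=f_i(P\theta)+\frac\lambda2|\theta|^2$, where the $f_i$ are convex, $P$ is an orthogonal projection and $\lambda>0$. Put $\bar g=\frac1K\sum_ig_i$. For every $\theta_0\in\Omega$, the weights at every step satisfy*
$$\Big(\prod_iKw_i\Big)^{1/K}\ge\frac{\lambda|(I-P)\theta_0|}{|\bar g(\theta_0)|}.$$
*The iterates converge to the minimizer of $\sum_iw_i^*\ell_i$ for a probability vector $w^*$ satisfying the same bound.*

Complete proofs are in Appendix A.

## 6. Examples

### 6.1 Isotropic Quadratics

Let $\ell_i=\frac12|\theta-c_i|^2$ with affinely independent $c_i$ and $d\ge K$. The MGDA direction is $\theta$ minus its projection onto $\operatorname{conv}\{c_i\}$. With a constant step in $(0,1]$, MGDA converges to the projection of $\theta_0$. For an isotropic Gaussian initialization of growing variance, this is a vertex with probability tending to one, so only one task survives. By Corollary 5.4, Nash-MTL almost surely keeps all $K$.

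### 6.2 One Flat Direction

Let $k<K\le d$ and $\ell_i=\frac12\theta^\top\operatorname{diag}(1,\kappa,\dots,\kappa)\theta+c_i^\top\theta$. Take $c_1,\dots,c_k$ affinely independent with zero sum in $\operatorname{span}(e_2,\dots,e_k)$. Take $c_j=e_1+\epsilon e_j$ for $j>k$, with $\epsilon>0$ small. The gradients are affinely independent everywhere, and the origin is regular with $k$ active tasks and $\lambda_2/\lambda_1=\kappa$. Theorem 5.3 applies if $\kappa>K/k$, and Theorem 5.5(b) applies if $\kappa>1$.

This determines the worst case over the problems of Corollary 5.4, whenever $\kappa>1$ and $K/\kappa$ is not an integer.

| Fairness exponent | Fewest tasks kept with positive probability |
|---|---|
| $0<p<1$ | $K$ |
| $p=1$ (Nash-MTL) | $\lceil K/\kappa\rceil$ |
| $p>1$ | $1$ |

### 6.3 Overparameterized Linear Models

In Theorem 5.6, let $P$ project onto the span of the training inputs. If $P\ne I$, almost every initialization keeps all tasks, regardless of conditioning. As $|(I-P)\theta_0|\to\infty$ with $P\theta_0$ fixed, the bound tends to $1$, so $w^*$ tends to the uniform vector. In this regime Nash-MTL recovers the minimizer of the plain sum of the losses, the baseline advocated by Kurin et al. (2022).

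## 7. Conclusion

A coalition of $k$ tasks can exclude the others from the limit of Nash-MTL when its spectral gap exceeds $K/k$, and almost surely cannot when the gap is smaller. Within the $\alpha$-fair family, more egalitarian steps make exclusion easier. Our results assume exact gradients and the step rule (3). They leave open the equality case, and the size of the positive weights outside the setting of Theorem 5.6.

## A. Proofs

Positive constants $c,C$ may change between lines and may depend on the trajectory, but not on $t$.

**Lemma A.1.** *(i) $T(\Omega)\subset\Omega$, and $\frac12\eta s_i\le\ell_i(\theta)-\ell_i(T\theta)\le\frac32\eta s_i$.*

*(ii) All but countably many $L>L_0$ are admissible. For $p=1$, every $L>\sqrt KL_0$ is admissible.*

*(iii) If the losses are strongly convex, the iterates converge and $\sigma\to0$.*

*Proof.* (i) We have $g_i(T\theta)^\top v\ge s_i-L_0\eta>0$, so $T\theta\in\Omega$. The Taylor remainder is at most $L\eta^2/2\le\eta s_i/2$ in absolute value.

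(ii) By the implicit function theorem, $T_i(\theta)=\theta-s_iv/L$ is $C^1$ on $\Omega$, and $T=T_i$ wherever $s_i=s$. For each $\theta$, at most $Kd$ values of $L$ make some $DT_i(\theta)$ singular. The singular set therefore has positive measure for only countably many $L$. Off this set each $T_i$ is a local diffeomorphism, which proves the first statement.

For $p=1$, differentiate $v=\frac1K\sum_ig_i/s_i$ along a unit vector and put $x_i=\dot s_i/s_i$. Take the inner product with $\dot v$, and use $\dot v\perp v$ and $\dot s_i=\dot g_i^\top v+g_i^\top\dot v$. This gives
$$W^2:=\frac1K\sum_i|\dot v+x_iv|^2=\frac1K\sum_i\frac{\dot g_i^\top(\dot v+x_iv)}{s_i}\le\frac{L_0}sW.$$
Where $s_i=s$, the derivative of $s_iv$ thus has norm at most $s\sqrt KW\le\sqrt KL_0$. So $DT_i$ is invertible there when $L>\sqrt KL_0$.

(iii) By (i), the iterates are bounded and $s\to0$, so $\sigma\to0$ by (2). Freeze the weights at time $t$. The sum $\sum_iw_i\ell_i$ has gradient norm $\sigma$ at $\theta_t$ and is no larger at later iterates. Strong convexity gives $|\theta_{t'}-\theta_t|\le C\sigma$ for all $t'\ge t$, so the sequence is Cauchy. ∎

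**Local coordinates.** Fix a regular point $\theta^*$ with $k<K$. Uniqueness of $w^*$ has two consequences:

- The active gradients are affinely independent, since an affine dependence could be used to perturb $w^*$.
- Some unit vector $z\in N$ has $g_j(\theta^*)^\top z>0$ for all $j\notin S$. Otherwise, by Gordan's alternative, a convex combination of ignored gradients lies in the span of the active ones. Adding a large multiple of $w^*$ to this relation gives a second weight vector.

For $\theta$ near $\theta^*$, let $V(\theta)=\operatorname{span}\{g_i-g_{i'}:i,i'\in S\}$, with orthogonal projection $\Pi$. Let $E(\theta)$ be a $C^2$ orthonormal frame of $V(\theta)^\perp$, which has dimension $n=d-k+1$. At $\theta^*$ this space is $N$, and we write $A=E^\top HE$ and $h_j=E^\top g_j$ there.

The vector $y(\theta)=E^\top g_i$ is the same for all $i\in S$. The shortest vector in the affine hull of the active gradients is
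$$Y=Ey=\sum_{i\in S}\omega_ig_i,\qquad\sum_{i\in S}\omega_i=1,$$
where $\omega(\theta^*)=w^*$. So $\omega>0$ near $\theta^*$, and nearby points with $y=0$ are Pareto stationary. Writing $y=E^\top\sum_iw_i^*g_i$ gives $Dy(\theta^*)=E^\top H$.

Let $F$ be an orthonormal basis of $V(\theta^*)$ and put $x=F^\top(\theta-\theta^*)$. Since $A$ is invertible, $(x,y)$ is a $C^2$ chart.

**Lemma A.2.** *Let $p\le1$, suppose $\theta_t\to\theta^*$, and put $\delta_t=|\theta_t-\theta^*|$. For large $t$:*

*(i) $\delta_t\le C\sigma$, $s_i\le Cs$ for $i\in S$, and $s_j\ge c$ for $j\notin S$.*

*(ii) There is a function $f$ with $f(\theta_t)\asymp\delta_t^2$ and $f(\theta_t)-f(\theta_{t+1})\asymp\eta_t^2$.*

*Proof.* The steps tend to zero, so $s,\sigma\to0$. By (2) and uniqueness, $w\to w^*$. Then $(s/s_i)^p\ge w_i\ge c$ for $i\in S$.

Since $A\succ0$, Finsler's lemma gives $\beta>0$ such that $H+\beta\sum_iw_i^*g_ig_i^\top\succ0$ at $\theta^*$. Set
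$$\tilde\ell_i=\frac{e^{\beta(\ell_i-\ell_i(\theta^*))}-1}\beta,\qquad f=\sum_iw_i^*\tilde\ell_i.$$
Then $f$ has a nondegenerate local minimum of value $0$ at $\theta^*$. Together with Lemma A.1(i), this proves (ii).

Let $f_t=\sum_iw_i(\theta_t)e^{-\beta(\ell_i(\theta_t)-\ell_i(\theta^*))}\tilde\ell_i$. Its coefficients tend to $w^*$, so for large $t$ it is uniformly strongly convex on a fixed ball around $\theta^*$. Also $\nabla f_t(\theta_t)=\sigma v$, and $f_t(\theta^*)\le f_t(\theta_t)$ because every loss decreases. Hence $\delta_t\le C\sigma$.

Finally, the inner product of (2) with $z$ gives $c\sum_{j\notin S}w_j\le\sigma+L\delta_t\le C\sigma$. Multiplying by $\sum_is_i^{-p}$ yields $s_j^{-p}\le C\sum_is_i^{1-p}\le C$. ∎

**Polar coordinates.** For $i\in S$, put
$$b_i^*=\frac{(w_i^*)^{-1/p}}{\sum_{l\in S}(w_l^*)^{1-1/p}},\qquad B=\frac{\min_ib_i^*}{L}A.$$
Since $\sum_iw_i^*b_i^*=1$ and $L>L_0$, we have $0\prec B\prec I$. For $p=1$, define $\mathcal C$ and $\nu(u)$ as in Section 3. For the other exponents, define them as follows.

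- If $p<1$, let $\nu_0$ maximize $\phi(\nu)=\sum_jU_p(h_j^\top\nu)$ on the Euclidean unit ball. Set $\nu(u)=\nu_0$ on $\mathcal C=\{u:u^\top\nu_0>0\}$.
- If $p>1$, set $\nu(u)=u/|u|$ on $\mathcal C=\{u:h_j^\top u>0\text{ for all }j\}$.

In all cases, define $\Psi$ and $u^+$ by (5), and $J$ as in Section 3.2.

Write $y=ru$ with $u\in\mathbb S$ and $r=|\mu|^M$. Put $\epsilon_1=r^{\max(1-p,0)}$ and $\epsilon_2=r^{\max(p-1,0)}$, with $r^0=1$. Choose $M$ so large that $r,r^p,\epsilon_1,\epsilon_2$ and $r/\epsilon_1=r^{\min(p,1)}$ are $C^1$ functions of $\mu\in\mathbb R$. Our coordinates are $X=(x,\mu,u)$, and the map $X\mapsto\theta$ is $C^1$.

**Lemma A.3.** *Let $u_0\in\mathcal C\cap\mathbb S$. Near $(0,0,u_0)$, points with $\mu>0$ lie in $\Omega$, and $v$ extends to a $C^1$ function of $X$. For $\mu>0$, the map $T$ is given by $\hat T(X)=\mathcal G(X,\tau(X))$, where $\tau$ is Lipschitz and $\mathcal G$ is the $C^1$ map*
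$$\mathcal G(X,\tau)=\Big(x-\tau rF^\top v,\ \mu\|\psi\|^{1/M},\ \frac\psi{\|\psi\|}\Big),\qquad\psi=u-\tau\int_0^1Dy(\theta-t\tau rv)\,v\,dt.$$
*At $x=0,\mu=0$ we have $\psi=u-\tau A\nu(u)$, which equals $\Psi(u)$ when $\tau=\tau(X)$.*

*Proof.* For $b\in\mathbb R^S$, let $Rb\in V(\theta)$ solve $(g_i-g_{i'})^\top Rb=b_i-b_{i'}$ for $i,i'\in S$. We seek a solution of (1), with $c=\epsilon_2/K$, of the form $\Delta=E\xi+rRb$. If $\omega^\top b=u^\top\xi$, then $g_i^\top\Delta=rb_i$ for $i\in S$, because both sides have the same differences and the same $\omega$-average.

Put $q=\frac1K\sum_{j\notin S}(g_j^\top\Delta)^{-p}g_j$. Splitting (1) along $V^\perp$ and $V$, it suffices to solve
$$\xi=\frac{\epsilon_1}K\sum_{i\in S}b_i^{-p}u+\epsilon_2E^\top q,\qquad\frac1K\sum_{i\in S}b_i^{-p}\Pi g_i=\Pi\Big(\frac r{\epsilon_1}\Delta-r^pq\Big),\qquad\omega^\top b=u^\top\xi.$$
Apply $F^\top$, which is injective on $V(\theta)$, to the second equation. This gives $n+k$ equations of class $C^1$ in the $n+k$ unknowns $(\xi,b)$.

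At $x=0,\mu=0$, the second equation says $b_i^{-p}\propto w_i^*$. With the third it gives $b=(u^\top\xi)b^*$. Their linearizations likewise give $\dot b=(u^\top\dot\xi)b^*$. The first equation becomes
$$\xi=\frac{\epsilon_1}K\sum_{i\in S}(b_i^*)^{-p}\,(u^\top\xi)^{-p}u+\frac{\epsilon_2}K\sum_{j\notin S}(h_j^\top\xi)^{-p}h_j.$$
For $p=1$ this is (4). For $p<1$ we have $\epsilon_1=0$, and for $p>1$ we have $\epsilon_2=0$. In each case a positive multiple of $\nu(u)$ is a solution. The Jacobian in $\xi$ of the left side minus the right side is $I$ plus a positive semidefinite matrix.

The implicit function theorem now gives a $C^1$ solution $(\xi,b)$ with $b>0$ and $g_j^\top\Delta>0$. For $\mu>0$ it is the unique solution of (1). Hence $\eta=r\tau$ with $\tau=\min_ib_i/(L|\Delta|)$. Integrating $Dy$ along the step gives $\mathcal G$. ∎

**Lemma A.4.** *Let $u_*$ be a fixed direction and $X_*=(0,0,u_*)$.*

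*(a) If $J$ has an eigenvalue above $1$, the points $\theta$ whose entire orbit stays in a sufficiently small neighborhood of $X_*$ form a null set.*

*(b) If $J$ has spectral radius below $1$, a nonempty open set of initializations converges to regular points with active set $S$.*

*Proof.* (a) Since $A\nu(u_*)$ is parallel to $u_*$, we have $\mathcal G(X_*,\tau)=X_*$ for all $\tau$ near $\tau(X_*)$. So $\partial_\tau\mathcal G$ vanishes there. In a local chart, $\hat T$ is therefore a linear map plus a remainder whose Lipschitz constant $\epsilon$ tends to zero as the neighborhood shrinks. The set $\{x=0,\mu=0\}$ is invariant, so the eigenvalues of this linear map include those of $J$.

Choose an invariant splitting $W_+\oplus W_-$ with $W_+\ne0$, and norms in which the linear map expands $W_+$ by at least $a_+$ and $W_-$ by at most $a_-$, where $a_+>a_->1$. Use the maximum of the two norms, and take $\epsilon<(a_+-a_-)/2$.

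Suppose two distinct orbits stay in the neighborhood, and the $W_+$ component of their difference is at least as large as the $W_-$ component. This property persists, and the $W_+$ component grows by a factor of at least $a_+-\epsilon>1$ per step. That is impossible in a bounded set. The points that stay therefore lie on a Lipschitz graph over a subset of $W_-$. This graph is null, and so is its image under $X\mapsto\theta$.

(b) We have $\|\Psi(u_*)\|=1-\rho<1$. In a chart on $\mathbb S$ with a suitable norm $|\cdot|_*$, there are $\vartheta<1$ and $C\ge1$ such that, near $X_*$ and for $\mu>0$, one step satisfies
$$|x'-x|\le C\mu,\qquad0<\mu'\le\vartheta\mu,\qquad|u'-u_*|_*\le\vartheta|u-u_*|_*+C(|x|+\mu).$$
Put $C'=C/(1-\vartheta)$. For small $\epsilon$, the open set
$$\{\mu>0,\quad |x|+C'\mu<\epsilon,\quad |u-u_*|_*<C'\epsilon\}$$
is forward invariant. On it, $\mu\to0$ geometrically and $x$ converges.

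The limit has $y=0$, so it is stationary with weights $\omega>0$ on $S$. There, $E\nu(u_*)$ is orthogonal to the active gradients and has positive inner product with the others. Every weight vector is thus supported on $S$, and equals $\omega$ by affine independence. The reduced Hessian is positive definite by continuity. ∎

**Proof of Theorem 5.2.** Let $\theta_t\to\theta^*$, where $\theta^*$ is regular, $k<K$ and $\lambda_2/\lambda_1<K/k$.

*The directions follow the coalition game.* By (2), $\sigma\le Ks$. Lemma A.2 gives $\delta_t\le Cs$, and then $f(\theta_{t+1})\le(1-c)f(\theta_t)$. So $\delta_t$ decays geometrically. Moreover,
$$r_t\,u_t^\top E^\top v=\sum_{i\in S}\omega_is_i\ge s\ge c\delta_t\ge cr_t,\qquad g_j^\top v\ge c\quad(j\notin S).$$
Every accumulation point of $v$ lies in $N$, since $s_i\to0$ on $S$. Hence $u_t$ eventually stays in a compact subset of $\mathcal C\cap\mathbb S$. Lemma A.3 and compactness give $u_{t+1}=u_t^++O(\vartheta^t)$ for some $\vartheta\in(0,1)$.

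*The directions converge.* Put $\zeta_t=\|u_t^+-u_t\|$, $\epsilon_t=C_1\vartheta^{t/2}$ and $\tilde\Lambda(u,\epsilon)=\Lambda(u)+\epsilon^2$. For large $C_1$, Claim 3.1 gives
$$\tilde\Lambda(u_t,\epsilon_t)-\tilde\Lambda(u_{t+1},\epsilon_{t+1})\ge c(\zeta_t+\epsilon_t)^2,\qquad|\nabla\tilde\Lambda(u_t,\epsilon_t)|\le C(\zeta_t+\epsilon_t).$$
Let $D_t>0$ be the excess of $\tilde\Lambda(u_t,\epsilon_t)$ over its limit.

The inequality of Łojasiewicz (1965) says that a real analytic function $\Phi$ satisfies $|\Phi-\Phi(X_0)|^\beta\le C|\nabla\Phi|$ near any point $X_0$, for some $\beta\in(0,1)$. Cover the accumulation points of $(u_t,\epsilon_t)$ by finitely many such neighborhoods. Then $D_t^\beta\le C(\zeta_t+\epsilon_t)$ for one $\beta$ and all large $t$. By concavity,
$$D_t^{1-\beta}-D_{t+1}^{1-\beta}\ge(1-\beta)D_t^{-\beta}(D_t-D_{t+1})\ge c(\zeta_t+\epsilon_t).$$
Thus $\sum_t\zeta_t<\infty$, and $u_t$ converges to a fixed direction $u_*$. By Claim 3.2(a), Lemma A.4(a) applies to $u_*$.

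*These trajectories form a null set.* Fix $S$. The pair $(\theta,Y/|Y|)\in\mathbb R^{2d}$ does not depend on the chart, and we have shown that it converges along each trajectory under consideration. By Lemma A.4(a), each such limit has an open neighborhood $O$ for which the points whose pairs stay in $O$ forever form a null set $Z_O$. By the Lindelöf property, countably many of these neighborhoods cover all the limits. Every initialization under consideration lies in some $T^{-t}(Z_O)$, which is null by admissibility. There are finitely many choices of $S$, so the theorem follows. ∎

**Proof of Theorem 5.3.** Apply Claim 3.2(b) and then Lemma A.4(b). ∎

**Proof of Corollary 5.4.** By Lemma A.1(iii), the iterates converge to a Pareto stationary point. It is regular by affine independence and strong convexity. If $k<K$, interlacing gives $\lambda_1\ge\lambda_1(H)$ and $\lambda_2\le\lambda_{k+1}(H)\le\lambda_K(H)$. Theorem 5.2 then gives $K/k\le\kappa$ almost surely. ∎

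**Proof of Theorem 5.5.** For (b), we have $\Psi(u)=(I-B)u$. At the fixed direction $e/\|e\|$, the eigenvalues of $J$ are $(1-\lambda_i(B))/(1-\lambda_1(B))\in(0,1)$ for $i\ge2$. Lemma A.4(b) applies.

For (a), let $\theta_t\to\theta^*$ with $\theta^*$ regular and $k<\min(K,d)$, so that $n\ge2$. Put $\pi_t=y_t^\top\nu_0$ and $\bar\pi_t=\max(\pi_t,0)$.

*The step length.* We claim that $E^\top v\to\nu_0$ along any subsequence on which $\pi_t\ge0$, and along any on which $s\ge c\delta_t$. Projecting (2) gives
$$\Big(\sum_is_i^{1-p}\Big)E^\top v=m_t+\sum_{j\notin S}s_j^{-p}E^\top g_j,\qquad m_t=\Big(\sum_{i\in S}s_i^{-p}\Big)y_t.$$
By Lemma A.2(i), $m_t$ is bounded and $m_t^\top E^\top v=O(s^{1-p})\to0$. Any joint limit $(\nu,m)$ of $(E^\top v,m_t)$ therefore satisfies
$$|\nu|=1,\qquad m^\top\nu=0,\qquad W\nu=m+\nabla\phi(\nu)\quad\text{for some }W>0.$$
On the first kind of subsequence, $m^\top\nu_0\ge0$. On the second, $|m_t|=O(\delta_t^{1-p})$, so $m=0$. In both cases, concavity gives
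$$0\le\phi(\nu_0)-\phi(\nu)\le W(\nu^\top\nu_0-1)-m^\top\nu_0,$$
which forces $\nu=\nu_0$. This proves the claim.

Now $\eta_t\asymp y_t^\top E^\top v$ and $|y_t|\le C\delta_t$. The claim gives $\eta_t\le C\pi_t+o(\delta_t)$ when $\pi_t\ge0$, and it excludes subsequences with both $\pi_t<0$ and $\eta_t\ge c\delta_t$. Hence
$$\eta_t\le C\bar\pi_t+o(\delta_t).\tag{6}$$

*The directions stay in $\mathcal C$.* An ignored loss decreases by at least $c\eta_t$ per step. So $\sum_{t'\ge t}\eta_{t'}\le C\delta_t$, and $\delta_{t'}\le C\delta_t$ for $t'\ge t$. Lemma A.2(ii) then gives
$$c\delta_t^2\le\sum_{t'\ge t}\eta_{t'}^2\le C\delta_t\sup_{t'\ge t}\eta_{t'}.$$
By (6), $\sup_{t'\ge t}\bar\pi_{t'}\ge c\delta_t$ for large $t$.

If $\pi_t\ge0$ and $t$ is large, the claim gives $\pi_{t+1}-\pi_t=-\eta_t(\nu_0^\top A\nu_0+o(1))<0$. If $\pi_t<0$, (6) gives $\pi_{t+1}\le o(\delta_t)$. By induction, $\sup_{t'\ge t}\bar\pi_{t'}\le\max(\bar\pi_t,o(\delta_t))$. Therefore $\pi_t\ge c\delta_t\ge cr_t$ for large $t$.

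*The limiting direction is unstable.* The accumulation set of $u_t$ is now a compact subset of $\mathcal C\cap\mathbb S$. By Lemma A.3, it is forward invariant under $u\mapsto u^+$. The linear map $\Psi=I-B\nu_0\nu_0^\top$ fixes $\nu_0^\perp$ pointwise and multiplies $B\nu_0$ by $1-\rho\in(0,1)$. Under iteration, every direction other than $u_*=B\nu_0/\|B\nu_0\|$ tends to $\partial\mathcal C$. So $u_t\to u_*$, where $J=I/(1-\rho)$. Lemma A.4(a) and the covering argument from the proof of Theorem 5.2 show that these initializations form a null set. On the problems of Corollary 5.4, a regular limit exists by Lemma A.1(iii). ∎

**Proof of Theorem 5.6.** Fix a step $\theta\mapsto\theta'$. Put $a=\frac1K\sum_i1/s_i$, $\Gamma=(\prod_is_i)^{1/K}$ and $\theta^\perp=(I-P)\theta$.

With the $s_i$ frozen, $f=\frac1K\sum_i\ell_i/s_i$ has gradient $v$ at $\theta$ and Hessian between $\lambda aI$ and $LaI$. Since $\eta La\le1$, we have $|\nabla f(\theta')|\le1-\eta\lambda a$. The AM–GM inequality gives
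$$\frac{\Gamma'}\Gamma\le\frac1K\sum_i\frac{s_i'}{s_i}=\nabla f(\theta')^\top v'\le1-\eta\lambda a.$$
Also $(I-P)v=\lambda a\theta^\perp$. Hence $\lambda a|\theta^\perp|\le1$, and the step multiplies $\theta^\perp$ by exactly $1-\eta\lambda a>0$.

The bound is trivial if $\theta_0^\perp=0$. Otherwise $|\theta^\perp|/\Gamma$ never decreases. Since $Kw_i=1/(as_i)$ and $\Gamma\le\bar g^\top v\le|\bar g|$,
$$\Big(\prod_iKw_i\Big)^{1/K}=\frac1{a\Gamma}\ge\frac{\lambda|\theta^\perp|}{\Gamma}\ge\frac{\lambda|\theta_0^\perp|}{\Gamma(\theta_0)}\ge\frac{\lambda|\theta_0^\perp|}{|\bar g(\theta_0)|}.$$
By Lemma A.1(iii) and (2), the iterates converge to a point $\theta^*$, and any accumulation point $w^*$ of the weights satisfies $\sum_iw_i^*g_i(\theta^*)=0$. By convexity, $\theta^*$ minimizes $\sum_iw_i^*\ell_i$. ∎
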